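\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\begin{document}
\begin{frontmatter}
\title{Collapse and Optimal Cost of Sampled Counterfactual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Counterfactual bounds are often approximated by sampling structural causal models that fit the data and reporting the range of their answers. We ask what such a range actually computes, and how many models it takes to reach the bounds. We consider canonical models in which a variable, or a group of variables with one confounder, has many parent configurations and hence a large number $N$ of exogenous states. Under a positivity condition, we prove that the causal EM scheme with a flat random initialisation selects, up to a vanishing error, the counterfactuals of a single model: the one of maximum entropy. Its range shrinks to a point while the exact bounds stay apart, and this persists for $\exp(N^c)$ restarts, with $c>0$. Uniform sampling from the compatible models collapses too, and can do so at a different point. We then show that a sparse initialisation brings the number of restarts down to $N^{O(\log N)}$. Finally, we determine the cost of the best method that produces its models before seeing the query: accuracy $\varepsilon$ takes $N^{\Theta(1/\varepsilon^2)}$ models in the worst case.
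\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Data rarely settle what would have happened under a different action. Many structural causal models \citep{pearl} can reproduce the same observations while disagreeing on a counterfactual, which can then only be bounded. Exact bounds are the optima of linear or polynomial programs \citep{balke,duarte,bellot}, and these quickly become too large to solve.

Sampling is the main alternative. \citet{zaffalon} run an \emph{expectation-maximisation} scheme, called EMCC, from many random starting points and report the smallest and largest answers. \citet{chickering} and \citet{zhang} draw models from a Bayesian posterior. These methods are \emph{query-agnostic}: one sample of models serves every query. The EMCC has been applied to a problem in palliative care and extended to multiple data sources \citep{fusion}. Yet the analysis of its accuracy postulates a beta distribution for its answers. To our knowledge, their actual distribution has not been derived.

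We determine where this distribution concentrates when a mechanism has many parent configurations. The EMCC then returns the counterfactuals of the compatible model of maximum entropy. For an unconfounded variable, this amounts to assuming that its potential outcomes are independent, a cross-world assumption of the kind that bounds are meant to avoid. The number of restarts needed to see anything else is doubly exponential in the number of parent configurations. The result holds for all data that meet a positivity condition, and we show that the range is already much too narrow with four Boolean parents. A similar collapse affects the flat prior conditioned on the data distribution.

We also show what sampling can achieve. A change in the initialisation gives the EMCC a quasi-polynomial guarantee. A different construction has polynomial cost, and we prove that the dependence of its exponent on the accuracy is optimal among all query-agnostic methods.

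Some earlier work is close to ours. Bayesian credible sets are known to depend on the prior, and to lie strictly inside the bounds, under partial identification \citep{richardson,moon}. In the finite-dimensional setting of those works the posterior remains spread over an interval; we quantify its collapse as the dimension grows. \citet{csiszar} and \citet{vardi} prove that EM for mixture weights converges, without saying which maximiser it selects. A maximum-entropy limit is known for multiplicative scaling algorithms, whose iterates stay in an exponential family \citep{byrne}. EM iterates leave that family, and controlling this over an infinite run is the main step of our proof. Finally, \citet{bjoru} search among sub-models with few exogenous states; our sparse initialisation exploits the same sparsity of extreme models.

The paper is organised as follows. Section~\ref{sec:back} gives the background. The collapse is established in Section~\ref{sec:collapse}, and samplers with guarantees are derived in Section~\ref{sec:cost}. Section~\ref{sec:conc} concludes. Proofs are in \ref{app:proofs}, while \ref{app:faq} answers some questions about the scope of the results.

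\section{Background}\label{sec:back}
We review causal models and queries (Section~\ref{sec:scm}), describe the components under study (Section~\ref{sec:strat}), and recall the EM scheme (Section~\ref{sec:em}). All variables are finite. We write PMF for probability mass function, $H$ for entropy and $D$ for Kullback--Leibler divergence.

\subsection{Structural Causal Models and Queries}\label{sec:scm}
In a structural causal model, each endogenous variable is a function of its parents in an acyclic graph, and the exogenous variables are independent roots. The \emph{c-components} are the connected components left after deleting the arcs between endogenous variables. A model is \emph{quasi-Markovian} if each c-component has one exogenous variable, and \emph{Markovian} if it also has only one endogenous variable. Such a component is \emph{canonical} if its exogenous states enumerate all the joint deterministic responses of its variables to their endogenous parents.

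Assigning a PMF to each exogenous variable gives a fully specified model. It is \emph{compatible} if it reproduces the endogenous distribution estimated from the data. We assume throughout that a compatible model exists. In the quasi-Markovian case, the compatible models are obtained by choosing each exogenous PMF freely in a polytope, its \emph{credal set}. This is cut out of the simplex by linear equations and consists of the maximisers of the likelihood \citep[Theorems~1 and~4]{zaffalon}.

A \emph{$k$-world query} is the probability of an event determined by the endogenous values under at most $k$ interventions, one of which may be empty. Averages of such probabilities, corresponding to a random choice of interventions, are also allowed. An example with $k=2$ is the probability of necessity and sufficiency, $\mathrm{PNS}:=P(Y_{X=1}=1,Y_{X=0}=0)$. Conditioning on factual evidence only divides a query by a known number. The \emph{bounds} of a query are its extreme values over the compatible models. Its \emph{range} is the interval spanned by a sample of such models.

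\subsection{Stratified Components}\label{sec:strat}
Take a canonical c-component with one exogenous variable and endogenous variables $\bm Y$. We call it \emph{stratified} if none of its outside parents is a descendant of $\bm Y$. Every canonical component of a Markovian model is stratified. Split the outside parents into $\bm W$, those that point to every variable of $\bm Y$, and $\bm Z$, the others. The $m$ values of $\bm W$ are the \emph{strata}.

An exogenous state is then a vector $u=(u_1,\ldots,u_m)\in\mathcal T^m$, where the \emph{type} $u_w$ gives the responses of the component in stratum $w$. We assume $|\mathcal T|\geq2$ and put $N:=|\mathcal T|^m$. For a PMF $\theta$ on $\mathcal T^m$, we write $\theta_w$ for the marginal on one stratum and $\theta_I$ for the marginal on a set $I$ of strata.

Let $\pi_w$ be the relative frequency of stratum $w$, and $P_w$ the empirical PMF of $o=(\bm z,\bm y)$ within it. Define the matrix $A_w$ by $A_w(o,a):=P_w(\bm z)$ if type $a$ responds to $\bm z$ with $\bm y$, and $A_w(o,a):=0$ otherwise. Its columns sum to one, and every $o$ can be produced by some type. We take the frequencies to be reproducible, so that the credal set is
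\begin{equation}\label{eq:credal}
\mathcal K=\{\theta: A_w\theta_w=P_w\text{ for each }w\}\,.
\end{equation}
Let $\sigma_w$ be the PMF of maximum entropy with $A_w\sigma_w=P_w$. As entropy is subadditive, $\sigma:=\bigotimes_w\sigma_w$ has maximum entropy in $\mathcal K$.

\begin{example}\label{ex:markov}
Consider the Markovian graph with arcs $G\to X$, $G\to Y$ and $X\to Y$, where $X$ and $Y$ are Boolean and $G$ collects the covariates. The strata of $Y$ are the pairs $(x,g)$, and the types are the two values of $Y$. Put $p_{xg}:=P(Y=1|x,g)$. The bounds of \citet{tian}, applied for each $g$, give the exact PNS bounds
\[
\Big[\sum_gP(g)\max(0,p_{1g}-p_{0g}),\ \sum_gP(g)\min(p_{1g},1-p_{0g})\Big]\,.
\]
Under $\sigma$ the potential outcomes are independent, and
\begin{equation}\label{eq:pns}
\mathrm{PNS}=\sum_gP(g)\,p_{1g}(1-p_{0g})\,.
\end{equation}
\end{example}

\begin{example}\label{ex:bow}
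In the same graph, let $X$ and $Y$ share their exogenous parent. The strata are now the values of $G$, and a type lists the treatment and both potential outcomes. The bounds on the average treatment effect are at distance one \citep{manski}. Under $\sigma$ the unobserved potential outcome is a fair coin, which puts the effect at the midpoint of the bounds.
\end{example}

\subsection{Causal Expectation Maximisation}\label{sec:em}
The EMCC treats the c-components separately. It replaces each exogenous PMF by the average of its posteriors over the records. On a stratified component this reads $\theta_{t+1}(u)=\theta_t(u)\,r_t(u)$, where
\begin{equation}\label{eq:em}
r_t(u):=\sum_w\pi_w\,(A_w^\top\rho_{t,w})(u_w)\,,\qquad \rho_{t,w}:=\frac{P_w}{A_w\theta_{t,w}}\,.
\end{equation}
Ratios and powers of vectors are taken entrywise. We use two known facts \citep{csiszar,vardi}. For a component with one exogenous variable and a positive $\theta_0$, the iterates converge to a point $\theta_\infty$ of the credal set. Moreover, for every $\theta^*$ in that set,
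\begin{equation}\label{eq:fejer}
D(\theta^*\|\theta_\infty)\leq D(\theta^*\|\theta_0)\,.
\end{equation}

\citet{zaffalon} do not prescribe the distribution of $\theta_0$. We call the initialisation \emph{flat} if $\theta_0$ is obtained by normalising independent copies $E_u$ of a fixed positive random variable with a finite exponential moment. This includes normalised uniform random numbers, the uniform distribution on the simplex, and every symmetric Dirichlet distribution whose parameter does not depend on $N$.

\section{The Collapse of Sampled Ranges}\label{sec:collapse}
We first characterise the output of the EMCC (Section~\ref{sec:maxent}), and then that of uniform sampling from the credal set (Section~\ref{sec:unif}).

\subsection{EM and Maximum Entropy}\label{sec:maxent}
Fix $\kappa\in(0,1)$. Call a stratified component \emph{$\kappa$-regular} if, for all $w$, $\bm z$ and $a$,
\[
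P_w(\bm z)\geq\kappa\,,\qquad \sigma_w(a)\geq\kappa\,,\qquad m^{-5/4}\leq\pi_w\leq m^{-3/4}\,.
\]
In the Markovian case the first two conditions only say that the entries of the conditional probability table are at least $\kappa$. The rows of the table are otherwise arbitrary. Put $\bar\pi:=\max_w\pi_w$.

\begin{theorem}\label{th:em}
Fix $\kappa$, $k$ and a flat initialisation. There are $c,C,m_0>0$ such that the following holds for every $\kappa$-regular component with $m\geq m_0$. With probability at least $1-\exp(-N^c)$,
\[
\|(\theta_\infty)_I-\sigma_I\|_1\leq C\sqrt{\bar\pi}
\]
for all sets $I$ of at most $k$ strata. On the same event, the bound holds for every iterate $\theta_t$ with $t\geq m^{4/3}$.
\end{theorem}

The error is at most $Cm^{-3/8}$, and is of order $m^{-1/2}$ when the strata have comparable frequencies. The theorem carries over to queries, whatever the rest of the graph.

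\begin{corollary}\label{cor:range}
Under the hypotheses of Theorem~\ref{th:em}, perform at most $\exp(N^c/2)$ EMCC runs. With probability at least $1-\exp(-N^c/2)$, in every run, replacing the PMF of the component by $\sigma$ changes every $k$-world query by at most $C\sqrt{\bar\pi}$.
\end{corollary}

In other words, the ambiguity due to that component disappears from the output. In Example~\ref{ex:markov} the range shrinks to the number in Equation~\eqref{eq:pns}, which is at least $\kappa^2$ away from both bounds. In Example~\ref{ex:bow} an interval of length one is reduced to its midpoint. In both cases a partially identifiable query looks identifiable, and enlarging the range by a fixed multiple of its length does not help.

Theorem~\ref{th:em} is asymptotic. The next example has the same exogenous cardinality and number of runs as the outcome node in the case study of \citet{zaffalon}.

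\begin{example}\label{ex:finite}
In Example~\ref{ex:markov}, let $G$ consist of three Boolean variables and let the data be uniform. Then $N=2^{16}$ and the PNS bounds are $[0,0.5]$. Perform $160$ runs with $\theta_0$ uniform on the simplex. With probability greater than $0.99$, the range is contained in $[0.19,0.31]$; see \ref{app:proofs}. For $160$ runs, the uniform version of the credible interval of \citet[Corollary~3]{zaffalon} nevertheless assigns probability above $0.999$ to each endpoint being correct to within $5\%$ of the length of the range.
\end{example}

\subsection{Uniform Sampling from the Credal Set}\label{sec:unif}
One might blame the collapse on the EM dynamics and sample uniformly from $\mathcal K$ instead. This is the uniform Dirichlet prior conditioned on compatibility, that is, the Bayesian approach when the endogenous distribution is known. Suppose that $\mathcal K$ contains a positive PMF. Its \emph{analytic centre} $\omega$ is the maximiser of $\sum_u\log\theta(u)$ over $\mathcal K$.

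\begin{theorem}\label{th:unif}
Fix $|\mathcal T|$, $k$ and $\delta\in(0,1)$. There are $c,m_0>0$ such that every such stratified component with $m\geq m_0$ has a set $J$ of at most $\delta m$ strata with the following property. If $\theta$ is uniform on $\mathcal K$, then with probability at least $1-\exp(-N^c)$,
\[
\|\theta_I-\omega_I\|_1\leq N^{-c}
\]
for all sets $I$ of at most $k$ strata disjoint from $J$.
\end{theorem}

The two methods can therefore give narrow ranges that do not even overlap.

\begin{example}\label{ex:two}
In Example~\ref{ex:markov}, let the strata be equally frequent and let $p_{xg}=0.9$ for all of them. The PNS bounds are $[0,0.1]$ for every $m$. As $m$ grows, with a number of draws polynomial in $N$, the EMCC range converges in probability to $0.09$, while the range from uniform sampling converges to $0.05$; see \ref{app:proofs}.
\end{example}

\section{Sampling with Guarantees}\label{sec:cost}
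We now bound the number of EMCC runs from above (Section~\ref{sec:sparse}) and determine the least cost of any query-agnostic method (Section~\ref{sec:opt}).

\subsection{Sparse Initialisations}\label{sec:sparse}
The next result holds for arbitrary structural equations and needs no regularity.

\begin{theorem}\label{th:sparse}
Consider a quasi-Markovian model with $n$ exogenous variables. Let the $j$-th have $N_j$ states, and let the equations of its credal set, normalisation included, have rank $d_j$. Fix a query, one of its two bounds, and $\varepsilon\in(0,1/2]$. Put $\delta:=(\varepsilon/n)^2$. With independent initialisations for the components, one EMCC run ends within $\varepsilon$ of that bound with probability at least:
\begin{enumerate}
\item[(i)] $\prod_j\delta^{N_j-1}$, if each initial PMF is uniform on its simplex;
\item[(ii)] $\prod_j\big(\delta/(d_jN_j)\big)^{d_j+1}$, if the $j$-th initial PMF is Dirichlet with all parameters equal to $1/N_j$.
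\end{enumerate}
\end{theorem}

For a stratified component the rank is at most $m|\mathcal T|$, which is $O(\log N)$ for a fixed set of types. Thus, in the $\kappa$-regular cases of Examples~\ref{ex:markov} and~\ref{ex:bow}, and for small fixed $\varepsilon$, the uniform initialisation needs $\exp(N^{\Theta(1)})$ runs. With the sparse initialisation in (ii), $N^{O(\log N)}$ runs suffice.

\subsection{The Optimal Number of Models}\label{sec:opt}
A polynomial number of models can be obtained without EM. For each stratified component, choose $s$ exogenous states $u^1,\ldots,u^s$, which we call \emph{prototypes}, and proceed as follows.
\begin{enumerate}
\item For each stratum $w$, let $\hat p_w$ be the empirical PMF of $u^1_w,\ldots,u^s_w$.
\item Find a PMF $p'_w$ closest to $\hat p_w$ in total variation subject to $A_wp'_w=P_w$. Fix a coupling of the two that maximises the probability of agreement.
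\item Draw $i$ uniformly from $\{1,\ldots,s\}$. Independently for each $w$, draw $u'_w$ from the coupling given $u^i_w$. Use the distribution of $u'$ as the exogenous PMF.
\end{enumerate}
By Equation~\eqref{eq:credal}, every choice of prototypes gives an exactly compatible model. Below, $N$ is the number of joint states of all the exogenous variables, so that there are $N^s$ choices.

\begin{theorem}\label{th:upper}
Consider a model with $n$ c-components, all stratified and with at most $d$ types each. Let $s\geq n^2k^2d/(4\varepsilon^2)$. The range of the $N^s$ prototype models comes within $\varepsilon$ of both bounds, simultaneously for all $k$-world queries.
\end{theorem}

This covers all canonical Markovian models. The dependence of the exponent on $\varepsilon$ cannot be improved, even for a graph with one arc.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for every small enough $\varepsilon$ and infinitely many $m$, the following holds. For the Markovian graph $W\to Y$, with $m$ values for $W$ and two for $Y$, there are data and a finite family of two-world queries such that each compatible model is within $\varepsilon$ of the upper bound for at most a fraction $N^{-c/\varepsilon^2}$ of the family.
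\end{theorem}

By averaging over the family, any query-agnostic method that returns $R$ compatible models succeeds on some query with probability at most $RN^{-c/\varepsilon^2}$. This holds for randomised methods and with unlimited computation. Table~\ref{tab:cost} summarises the results.

\begin{table}[htp]
\centering
\begin{tabular}{lll}
\toprule
Method&Number of models&Theorems\\
\midrule
EMCC, uniform initialisation&$\exp(N^{\Theta(1)})$&\ref{th:em} and \ref{th:sparse}\\
EMCC, sparse initialisation&$N^{O(\log N)}$&\ref{th:sparse}\\
Best query-agnostic method&$N^{\Theta(1/\varepsilon^2)}$&\ref{th:upper} and \ref{th:lower}\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of a small fixed accuracy $\varepsilon$ on two-world queries, for bounded numbers of stratified components and of types.}\label{tab:cost}
\end{table}

\section{Conclusions}\label{sec:conc}
Agreement among randomly initialised EM runs is not evidence that a counterfactual is nearly identified. On large regular components, flat initialisations lead to the answers of the maximum-entropy model regardless of the width of the bounds. A uniform prior hides the width in a similar way. Sparse initialisations reduce the number of runs exponentially, and prototype models attain the optimal cost up to a constant in the exponent. That cost is still high, which gives a formal reason to prefer methods that use the query when accurate bounds are needed.

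We have not optimised the constants of Theorem~\ref{th:em}. We also leave open the behaviour of EM inside components with several exogenous variables, and whether the sparse EMCC itself has polynomial cost.

\appendix
\section{Proofs}\label{app:proofs}
We write $\|\cdot\|$ for the maximum norm and $\osc h:=\max h-\min h$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $m$ or on the iteration, and $m$ is taken large enough. We scale the weights $E_u$ to have mean one. Bernstein's inequality then gives, for coefficients $\alpha_u\in[0,\alpha]$ with sum at most one and for $x\in(0,1]$,
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\sum_u\alpha_u(E_u-1)\Big|>x\Big)\leq2\exp(-cx^2/\alpha)\,.
\end{equation}

Three lemmas prepare the proof of Theorem~\ref{th:em}. Regularity implies $P_w\geq\kappa^2$, hence $\rho_{t,w}\geq\kappa^2$ and $r_t\geq\kappa^2$. It also bounds the dimensions of $A_w$ in terms of $\kappa$. Thus $A_w$ is one of finitely many zero-one matrices, with rows scaled by numbers in $[\kappa,1]$. Consequently,
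\begin{equation}\label{eq:pre}
\text{each $x$ in the image of $A_w$ equals $A_wy$ for some $y$ with }\|y\|_1\leq C\|x\|_1\,.
\end{equation}

We compare $\theta_t=\theta_0\prod_{s<t}r_s$ with a product PMF, chosen by the usual mean-field variational principle \citep[see, e.g.,][]{chatterjee}. For real $s\geq0$ put $\rho_{s,w}:=\rho_{\lfloor s\rfloor,w}$. For a family $p=(p_w)$ of vectors on $\mathcal T$, define the linear form
\[
r_s[p]:=\sum_w\pi_w\langle A_w^\top\rho_{s,w},p_w\rangle\,.
\]
For real $\tau\geq0$, let $p(\tau)$ be the family of PMFs that maximises
\begin{equation}\label{eq:mf}
\sum_wH(p_w)+\int_0^\tau\log r_s[p]\,\mathrm ds\,.
\end{equation}
This function is $1$-strongly concave in the Euclidean norm, and its maximiser is positive because entropy has infinite slope at the boundary. By the implicit function theorem, $p(\tau)$ is continuous, and continuously differentiable on each interval between consecutive integers. Stationarity gives
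\begin{equation}\label{eq:stat}
p_w(\tau)\propto\exp\lambda_w(\tau)\,,\qquad
\lambda_w(\tau):=\pi_wA_w^\top\int_0^\tau\frac{\rho_{s,w}-1}{r_s[p(\tau)]}\,\mathrm ds\,.
\end{equation}
Finally, set
\begin{gather*}
\hat\rho_w(\tau):=\frac{P_w}{A_wp_w(\tau)}\,,\qquad
\xi_w(\tau):=\frac{\rho_{\tau,w}-1}{r_\tau[p(\tau)]}-(\hat\rho_w(\tau)-1)\,,\\
S_w(\tau):=\pi_w\int_0^\tau\|\rho_{s,w}-1\|^2\,\mathrm ds\,.
\end{gather*}
The first lemma controls every stratum for as long as the approximation is accurate.

\begin{lemma}\label{lem:dyn}
There are $B\geq1$ and $b>0$, depending only on $\kappa$, with the following property. Let $\eta\leq1$ and $\eta^2\bar\pi t\leq1$. Suppose that $\|\xi_w(\tau)\|\leq\eta$ and $\|\rho_{\tau,w}-\hat\rho_w(\tau)\|\leq\eta$ for all $w$ and all $\tau\in[0,t)$. Then, for all $w$,
\begin{equation}\label{eq:good}
S_w(t)\leq B\,,\qquad p_w(t)\geq b\,,\qquad \rho_{s,w}\leq B\ \text{ for }s<t\,.
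\end{equation}
\end{lemma}
\begin{proof}
Differentiating Equation~\eqref{eq:stat} in $\tau$ gives
\[
\dot\lambda_w=\pi_wA_w^\top(\hat\rho_w-1+\xi_w-\phi_w)\,,\qquad
\phi_w:=\int_0^\tau(\rho_{s,w}-1)\frac{r_s[\dot p]}{r_s[p]^2}\,\mathrm ds\,,
\]
where $p$ and $\dot p$ are evaluated at $\tau$. For any vector $h$ we have $\langle h,\dot p_w\rangle=\Cov_{p_w}(h,\dot\lambda_w)$. In particular $v_w:=\langle\dot\lambda_w,\dot p_w\rangle$ is a variance, and $v_w\geq\|\dot p_w\|_1^2$. Define
\[
e(\tau):=\int_0^\tau\frac{r_s[\dot p]^2}{r_s[p]^2}\,\mathrm ds\,,\qquad
L(\tau):=\sum_w\pi_wD(P_w\|A_wp_w)\,.
\]
Each $\dot p_w$ sums to zero, so $\sum_w\pi_w\langle A_w^\top\phi_w,\dot p_w\rangle=e$. Also, $\sum_w\pi_w\langle A_w^\top\hat\rho_w,\dot p_w\rangle=-\dot L$. Pairing $\dot\lambda_w$ with $\dot p_w$ and summing over $w$ therefore yields
\[
e\leq-\dot L+\sum_w\big(\pi_w\eta\sqrt{v_w}-v_w\big)\leq-\dot L+\eta^2\bar\pi/4\,.
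\]
As $p(0)$ is uniform, $L(0)\leq C$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:energy}
\int_0^te\leq C\,,\qquad \pi_w\|\phi_w\|^2\leq\kappa^{-4}S_w\,e\,.
\end{equation}

Now fix a stratum and drop its index. Put $\zeta:=\xi-\phi$ and $X:=\langle P,\hat\rho\rangle$. Then $X-1$ is the chi-squared divergence of $P$ from $Ap$, so $\|P-Ap\|_1^2\leq X-1$. Using $A\sigma=P$,
\begin{equation}\label{eq:l1}
\frac{\mathrm d}{\mathrm d\tau}D(\sigma\|p)=-\pi\langle P-Ap,\hat\rho+\zeta\rangle\leq\frac\pi2\big(\|\zeta\|^2-(X-1)\big)\,.
\end{equation}
Next, $\dot X=-\pi\Cov_p(A^\top\hat\rho^2,A^\top\hat\rho+A^\top\zeta)$. Under $p$, the vectors $A^\top\hat\rho^2$ and $A^\top\hat\rho$ have means $X$ and $1$. The non-zero entries of $A$ are at least $\kappa$, so the mean of their product is at least $\kappa\langle Ap,\hat\rho^3\rangle=\kappa\langle P,\hat\rho^2\rangle\geq\kappa X^2$. Whenever $X\geq2/\kappa$, it follows that
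\begin{equation}\label{eq:l2}
\dot X\leq\pi\big(-\kappa X^2+X+2X\|\zeta\|\big)\leq\pi\Big(-\frac\kappa4X^2+\frac4\kappa\|\zeta\|^2\Big)\,.
\end{equation}
Since $Ap\geq P^2/X\geq\kappa^4/X$, we also have $\|\hat\rho-1\|^2\leq\kappa^{-4}X(X-1)$.

Let $V:=D(\sigma\|p)+\max(0,X-2/\kappa)$. Equations~\eqref{eq:l1} and~\eqref{eq:l2} show that $\dot V\leq\pi(C\|\zeta\|^2-c\|\hat\rho-1\|^2)$ almost everywhere. The hypotheses and Equation~\eqref{eq:energy} turn this into $\dot V+c\dot S\leq C\pi\eta^2+CSe$. As $V(0)\leq C$,
\[
V(\tau)+cS(\tau)\leq C+C\int_0^\tau Se\,.
\]
By Gr\"onwall's inequality and Equation~\eqref{eq:energy}, $V$ and $S$ are bounded on $[0,t]$ in terms of $\kappa$ alone. Since $\sigma\geq\kappa$, the bound on $D(\sigma\|p)$ gives $p\geq b$ on $[0,t]$. Hence $\rho_s\leq1/(\kappa b)+1$ for $s<t$.
\end{proof}

The second lemma shows, conversely, that these bounds make the approximation accurate. Call $h$ \emph{additive} if $h(u)=\sum_wh_w(u_w)$.

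\begin{lemma}\label{lem:stat}
Let Equation~\eqref{eq:good} hold at an integer $t$. Let $\mu_t$ be the PMF proportional to $\prod_{s<t}r_s$, and let $\nu_t:=\bigotimes_wp_w(t)$. Then:
\begin{enumerate}
\item[(i)] $\mu_t\leq C\nu_t$;
\item[(ii)] $\|(\mu_t)_I-(\nu_t)_I\|_1\leq C|I|\sqrt{\bar\pi}$ for every set $I$ of strata;
\item[(iii)] $\Var_{\mu_t}h\geq c_0\sum_w(\osc h_w)^2$ for every additive $h$, with $c_0>0$ depending only on $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $t$. Put $x_s(u):=r_s(u)/r_s[p]$, which lies in $[\kappa^2/B,B/\kappa^2]$ and has mean one under $\nu$. By Equation~\eqref{eq:stat}, $\nu\propto\exp\sum_{s<t}x_s$. Hence
\[
\mu=\nu\,e^{-\Psi}/Z\,,\qquad\Psi:=\sum_{s<t}(x_s-1-\log x_s)\,,\qquad Z:=\E_\nu e^{-\Psi}\,.
\]
With $Q:=\sum_{s<t}(x_s-1)^2$ we have $0\leq\Psi\leq CQ$. By independence, $\E_\nu Q\leq\kappa^{-4}\sum_w\pi_wS_w\leq C$. Jensen's inequality gives $c\leq Z\leq1$, which proves (i).

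Draw $u$ from $\nu$, and obtain $u'$ by redrawing the coordinates in $I$. Then
\[
\sum_{s<t}(x_s(u)-x_s(u'))^2\leq C|I|\sum_{w\in I}\pi_wS_w\leq C|I|^2\bar\pi\,.
\]
On the interval above, the derivative of $x-1-\log x$ is at most $C|x-1|$ in absolute value. By Cauchy--Schwarz,
\[
|\Psi(u)-\Psi(u')|\leq C|I|\sqrt{\bar\pi}\,\big(\sqrt{Q(u)}+\sqrt{Q(u')}\big)\,.
\]
If an event $F$ depends only on $u_I$, then $Z(\mu(F)-\nu(F))=\E[1_F(u)(e^{-\Psi(u)}-e^{-\Psi(u')})]$, because $u'$ is independent of $u_I$. This proves (ii).

For (iii), each centred summand of $h$ has, under $\nu$, fourth moment at most $1/b$ times its squared variance. Hence $\E_\nu(h-a)^4\leq C(\E_\nu(h-a)^2)^2$ for every real $a$. By the Paley--Zygmund inequality, $(h-a)^2\geq\frac12\Var_\nu h$ with $\nu$-probability at least a constant $c'$. By Markov's inequality, $\Psi\leq C$ outside a set of $\nu$-probability $c'/2$. So $\E_\mu(h-a)^2\geq c\Var_\nu h$ for every $a$. Finally, $\Var_\nu h\geq\frac b2\sum_w(\osc h_w)^2$.
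\end{proof}

The multipliers $r_s$ depend on the initialisation. The third lemma deals with this by treating all their possible values at once.

\begin{lemma}\label{lem:rand}
The following holds with probability at least $1-\exp(-N^c)$. Take any integer $t\leq m^2$ and any array $(\rho_{s,w})_{s<t}$ with entries in $[\kappa^2,B]$. Define $r_s$ from it by the first formula in Equation~\eqref{eq:em}, and let $\mu\propto\prod_{s<t}r_s$ and $\theta\propto\theta_0\mu$. If $\max_u\mu(u)\leq e^{-bm/2}$, then $\|\theta_I-\mu_I\|_1\leq m^{-2}$ whenever $|I|\leq k$.
\end{lemma}
\begin{proof}
Rounding the entries up to multiples of $m^{-6}$ changes $\mu$ and $\theta$ pointwise by a factor $1+O(m^{-4})$. There are at most $\exp(Cm^3\log m)$ rounded arrays, and polynomially many events that fix at most $k$ coordinates, the sure event included. Take such an event $F$ and a rounded array with $\max\mu\leq2e^{-bm/2}$. By Equation~\eqref{eq:bern},
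\[
\Big|\sum_{u\in F}\mu(u)E_u-\mu(F)\Big|\leq m^{-3}
\]
except with probability $2\exp(-cm^{-6}e^{bm/2})$. The total failure probability is at most $\exp(-e^{bm/4})$, and $e^{bm/4}\geq N^c$ because $N\leq\kappa^{-m}$. When no failure occurs, $\|\theta_I-\mu_I\|_1=O(m^{-3})$ for all the original arrays.
\end{proof}

\paragraph{\bf Proof of Theorem~\ref{th:em}}
Assume $k\geq2$, and work on the event of Lemma~\ref{lem:rand}. Put $T:=\lfloor m^{4/3}\rfloor$ and $\eta:=m^{-1/3}$. Then $\eta^2\bar\pi T\leq1$ and $\sqrt{\bar\pi}=o(\eta)$.

\emph{The first $T$ iterations.} We show by induction that the hypothesis of Lemma~\ref{lem:dyn} holds for each integer $t\leq T$. It is vacuous for $t=0$. If it holds for $t$, so does Equation~\eqref{eq:good}. By Lemma~\ref{lem:stat}(i), $\mu_t\leq C(1-b)^m\leq e^{-bm/2}$. Lemmas~\ref{lem:stat}(ii) and~\ref{lem:rand} then give, for $|I|\leq k$,
\begin{equation}\label{eq:close}
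\|(\theta_t)_I-(\mu_t)_I\|_1\leq m^{-2}\,,\qquad\|(\theta_t)_I-(\nu_t)_I\|_1\leq C\sqrt{\bar\pi}\,.
\end{equation}
As $p(t)\geq b$, we get $\rho_{t,w}=\hat\rho_w(t)+O(\sqrt{\bar\pi})$, and $\rho_{t,w}$ is bounded. The gradient of $\log r_t[p]$ thus has Euclidean norm at most $C(\sum_w\pi_w^2)^{1/2}\leq C\sqrt{\bar\pi}$. By strong concavity in Equation~\eqref{eq:mf}, $\|p(\tau)-p(t)\|_2\leq C\sqrt{\bar\pi}$ for $\tau\in[t,t+1]$. Hence $\rho_{t,w}-\hat\rho_w(\tau)=O(\sqrt{\bar\pi})$ on that interval. Since $\langle\hat\rho_w,A_wp_w\rangle=1$, also $r_t[p(\tau)]=1+O(\sqrt{\bar\pi})$, and so $\xi_w(\tau)=O(\sqrt{\bar\pi})$ on $[t,t+1)$. The constants do not depend on $t$, so both errors are below $\eta$. This completes the induction, and Equation~\eqref{eq:close} holds for all $t\leq T$.

\emph{The remaining iterations.} Call $\theta$ \emph{spread} if $\theta_w\geq b/2$ for all $w$ and $\Var_\theta h\geq\frac{c_0}2\sum_w(\osc h_w)^2$ for all additive $h$. Changing all marginals on at most two strata by $2m^{-2}$ changes this variance by at most
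\[
Cm^{-2}\Big(\sum_w\osc h_w\Big)^2\leq Cm^{-1}\sum_w(\osc h_w)^2\,.
\]
By Lemma~\ref{lem:stat}(iii) and Equation~\eqref{eq:close}, the iterates $\theta_0,\ldots,\theta_T$ are spread, and so is every PMF $\theta$ with $\|\theta-\theta_T\|_1\leq m^{-2}$.

Let $\Lambda_t:=\sum_w\pi_wD(P_w\|A_w\theta_{t,w})$. The EM ascent inequality, which is Jensen's inequality applied to $\log r_t$ under each posterior, states that
\[
\Lambda_t-\Lambda_{t+1}\geq D(\theta_{t+1}\|\theta_t)\,.
\]
Let $\chi_w^2:=\langle\rho_{t,w},P_w-A_w\theta_{t,w}\rangle$, a chi-squared divergence. By Equation~\eqref{eq:pre}, $P_w-A_w\theta_{t,w}=A_wy$ with $\|y\|_1\leq C\chi_w$. The entries of $y$ sum to zero, so $\chi_w^2\leq C\chi_w\osc(A_w^\top\rho_{t,w})$. If $\theta_t$ is spread, then $r_t\leq C$, and therefore
\[
D(\theta_{t+1}\|\theta_t)=\E_{\theta_t}[r_t\log r_t]\geq c\Var_{\theta_t}r_t\geq c\sum_w\pi_w^2\chi_w^2\geq cm^{-5/4}\Lambda_t\,.
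\]
Thus $\Lambda_t\leq C\exp(-ctm^{-5/4})$ as long as all earlier iterates are spread. By Pinsker's inequality, $\|\theta_{t+1}-\theta_t\|_1\leq\sqrt{2\Lambda_t}$. Summed from $T$ onwards, these bounds give at most $Cm^{5/4}\exp(-cm^{1/12})\leq m^{-2}$. By induction, every later iterate is within $m^{-2}$ of $\theta_T$ and is spread. So $\Lambda_t\to0$, and the limit $\theta_\infty\in\mathcal K$ is also within $m^{-2}$ of $\theta_T$.

\emph{Identification of the limit.} Write $p_w:=p_w(T)$. We have shown that $A_wp_w=P_w+O(\sqrt{\bar\pi})$. By Equation~\eqref{eq:pre}, $A_w(p_w-\sigma_w)=A_wy$ for some $y=O(\sqrt{\bar\pi})$. The vector $\ell:=\log p_w-\log\sigma_w$ lies in the image of $A_w^\top$, by Equation~\eqref{eq:stat} and the Lagrange condition for $\sigma_w$; constants lie in that image too. Hence
\[
\min(b,\kappa)\|\ell\|_2^2\leq\langle\ell,p_w-\sigma_w\rangle=\langle\ell,y\rangle\,,
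\]
so $p_w=\sigma_w+O(\sqrt{\bar\pi})$. Equation~\eqref{eq:close} at time $T$ now gives the result. \qed

\paragraph{\bf Proof of Corollary~\ref{cor:range}}
Condition on the other exogenous variables and on the choice of interventions. No variable of $\bm W$ descends from the component, so this fixes the stratum of each world. The event then depends on at most $k$ coordinates of $u$. Apply Theorem~\ref{th:em} and a union bound over the runs. \qed

\paragraph{\bf Proof of the claim in Example~\ref{ex:finite}}
Code the states as $u\in\{-1,1\}^{16}$, so that compatibility means zero mean. Put $h:=\frac18\sum_gu_{0g}u_{1g}$. For compatible $\theta$ we have $\mathrm{PNS}=(1-\E_\theta h)/4$.

Consider the $16$ coordinates, their $120$ pairwise products, and the $28$ products of two distinct pairs $u_{0g}u_{1g}$. The $\theta_0$-mean of each is distributed as $2\,\mathrm{Beta}(N/2,N/2)-1$. It exceeds $x$ in absolute value with probability at most $2\exp(-(N+1)x^2/2)$ \citep{marchal}. With $x=0.022$, a union bound over $164$ functions and $160$ runs gives less than $0.007$.

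Outside this event, the mean $\beta$ of $u$ under $\theta_0$ has $\|\beta\|_2\leq0.088$. Its covariance matrix $\Sigma$ has eigenvalues at least $1-15x-0.088^2>0.66$. So
\[
\theta^*(u):=\theta_0(u)\big(1-\beta^\top\Sigma^{-1}(u-\beta)\big)
\]
is a positive PMF with zero mean, and $D(\theta^*\|\theta_0)\leq\beta^\top\Sigma^{-1}\beta\leq0.0118$. Since $\|\sqrt{\theta}-\sqrt{\theta'}\|_2^2\leq D(\theta\|\theta')$, Equation~\eqref{eq:fejer} gives $\gamma:=\|\sqrt{\theta_\infty}-\sqrt{\theta_0}\|_2\leq0.218$. Moreover, $|h|\leq1$ and $\E_{\theta_0}h^2\leq(1+7x)/8\leq0.38^2$. By Cauchy--Schwarz,
\[
|\E_{\theta_\infty}h|\leq x+2\cdot0.38\,\gamma+\gamma^2<0.24\,.
\]
Finally, the cited credible-interval formula is at least $1-2\cdot1.05^{-158}>0.999$. \qed

\paragraph{\bf Proof of Theorem~\ref{th:unif}}
We compare a uniform point of $\mathcal K$ with independent exponential variables whose means are given by the analytic centre, an idea of \citet{barvinok}.

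By the Lagrange condition, $1/\omega$ is a linear combination of the constraint functions. So $\sum_u\theta(u)/\omega(u)=N$ on $\mathcal K$, and we can write $1/\omega(u)=a+\sum_w\ell_w(u_w)$ with $\min\ell_w=0$ and $a>0$. Put $M:=2^{\delta m/2}$ and call $u$ \emph{heavy} if $\omega(u)\geq1/M$. If no state is heavy, take $J:=\emptyset$. Otherwise $a\leq M$, and we let $J$ consist of the strata in which at least two types have $\ell_w\leq M$. At least $2^{|J|}$ states then have $\omega(u)\geq1/((m+1)M)$, so $|J|\leq\delta m$.

Heavy states agree outside $J$. Hence, if $I\cap J=\emptyset$, at most one of the events that fix $u_I$ contains a heavy state. As these events partition the space, it suffices to treat the others. Let $F$ be one of them.

The map $x_u:=\theta(u)/\omega(u)$ sends $\mathcal K$ onto a section $\mathcal K'$ of the simplex $\Delta:=\{x\geq0:\sum_ux_u=N\}$. The section passes through the centroid $\bm1$ and has codimension $d\leq m|\mathcal T|$ in $\Delta$. For either sign, set
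\[
\varphi(x):=\pm\sum_{u\in F}\omega(u)(x_u-1)\,,\quad\gamma:=M^{-1/4}\,,\quad\mathcal G:=\{x\in\mathcal K':\varphi(x)\geq2\gamma\}\,.
\]
Let $\mathcal B\subseteq\Delta$ be the $d$-dimensional unit ball centred at $\bm1$ and orthogonal to the section, and let bars denote volume in the appropriate dimension. Since $|\varphi|\leq1$ on $\mathcal B$, the set $(1-\frac1N)\mathcal G+\frac1N\mathcal B$ lies in $\Delta\cap\{\varphi\geq\gamma\}$. Its volume is at least $e^{-1}N^{-d}|\mathcal G||\mathcal B|$.

By \citet{fradelizi}, a section of codimension $d$ of a convex body has at most $e^d$ times the volume of the parallel section through the centroid. All of $\Delta$ is within distance $N$ of $\bm1$, so $|\Delta|\leq e^dN^d|\mathcal K'||\mathcal B|$. Therefore
\[
|\mathcal G|/|\mathcal K'|\leq e^{d+1}N^{2d}\,\Pr(\varphi(x)\geq\gamma)\,,
\]
where $x$ is uniform on $\Delta$. Such an $x$ is a vector of independent exponential variables divided by their average. Apply Equation~\eqref{eq:bern}, with deviation $\gamma/4$, to this average and to the coefficients $\omega(u)$, $u\in F$. The last probability is then at most $4\exp(-c\sqrt M)$. The prefactor is only $\exp(O(m^2))$, and a union bound over the polynomially many events finishes the proof. \qed

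\paragraph{\bf Proof of the claim in Example~\ref{ex:two}}
The EMCC limit follows from Corollary~\ref{cor:range} and Equation~\eqref{eq:pns}. Let $j(u)$ count the zeros of $u$. By symmetry, $1/\omega(u)=a+\ell j(u)$, and $a,\ell>0$ because ones are more likely than zeros. For $j\geq1$, the ratio $(a+\ell m/2)/(a+\ell j)$ is at most $m$. It is $1+o(1)$ when $|j-m/2|\leq m^{2/3}$, which holds for all but a fraction $2\exp(-2m^{1/3})$ of the states. So $\omega$, conditioned on $j\geq1$, approaches the uniform PMF in total variation. The marginal constraints then force $\omega(j\geq1)\to0.2$, and the PNS under $\omega$ tends to $0.2/4$. Theorem~\ref{th:unif} transfers this to the sampled models: the values of $G$ that involve $J$ have probability at most $2\delta$, and $\delta$ is arbitrary. \qed

\paragraph{\bf Proof of Theorem~\ref{th:sparse}}
The query is multilinear in the exogenous PMFs, so the bound is attained at vertices of the credal sets. Fix a component, drop its index, and let $\theta^*$ be its vertex. It has $i\leq d$ positive entries. If $\theta_0\geq(1-\delta)\theta^*$, Equation~\eqref{eq:fejer} gives $D(\theta^*\|\theta_\infty)\leq-\log(1-\delta)\leq2\delta$. By Pinsker's inequality the total variation distance is at most $\varepsilon/n$. If this happens in every component, the query is within $\varepsilon$ of the bound.

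The set $\{\theta_0\geq(1-\delta)\theta^*\}$ is a copy of the simplex scaled by $\delta$, which proves (i). For (ii), merge the states outside the support of $\theta^*$, if there are any. This gives a Dirichlet distribution on a simplex of dimension $i'\in\{i-1,i\}$, with parameters in $[1/N,1]$ that sum to one. Since $\Gamma(\alpha)\leq1/\alpha$ for $\alpha\in(0,1]$, its density is at least $N^{-(i'+1)}$. The required region has volume $\delta^{i'}/i'!$, so its probability is at least $(\delta/(dN))^{d+1}$. \qed

\paragraph{\bf Proof of Theorem~\ref{th:upper}}
We use Maurey's empirical method \citep{pisier}. Fix a query and a model attaining one of its bounds. In each component, draw the prototypes independently from that model's exogenous PMF $\theta^*$, and carry out steps 1--3. The selected prototypes $u^i$ have exactly the joint distribution of the optimal model. As $\theta^*_w$ is feasible in step 2,
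\[
\Pr(u'_w\neq u^i_w)\leq\tfrac12\E\|\hat p_w-\theta^*_w\|_1\leq\tfrac12\sqrt{d/s}\qquad\text{for each }w\,.
\]
Evaluate the $k$ worlds with the selected prototypes. The strata visited in a component depend only on the other components, so they are independent of everything drawn for it. At most $nk$ entries are visited. The probability that any is altered is thus at most $\frac{nk}2\sqrt{d/s}\leq\varepsilon$. If none is altered, the states $u'$ give the same values in all the worlds. So the average answer of the prototype models is within $\varepsilon$ of the bound, and at least one of them is too. \qed

\paragraph{\bf Proof of Theorem~\ref{th:lower}}
The queries are relabelled versions of the noise test of \citet{khot}. We use the theorem of \citet{fkn}: if a function from $\{-1,1\}^h$ to $\{-1,1\}$ has Fourier weight at least $1-x$ in degree one, then it differs from some coordinate, or its negative, on a fraction $O(x)$ of the inputs.

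\emph{The queries.} Let $s$ be an integer chosen below, and let $m=2^h$ with $h\geq s$. Let $W$ be uniform on $\{-1,1\}^h$, and let $Y\in\{-1,1\}$ have $\E[Y|w]=\frac1s\sum_{i\leq s}w_i$. A \emph{labelling} is a map $v=(v_1,\ldots,v_s)$ from the strata to $\{-1,1\}^s$ that takes each value equally often and satisfies $\frac1s\sum_iv_i(w)=\E[Y|w]$ for all $w$. Given $v$, draw $w$ uniformly, flip each entry of $v(w)$ independently with probability $3/4$, and draw $w'$ uniformly among the strata with the resulting label. The query is $q_v:=P(Y_w\neq Y_{w'})$.

An exogenous state of $Y$ is a function $f$ from the strata to $\{-1,1\}$. Choosing $f$ uniformly from $v_1,\ldots,v_s$ is compatible and gives $q_v=3/4$. Renumber the strata so that $v$ is the projection on the first $s$ coordinates, and put $\Phi(f):=\sum_{i\leq s}\hat f(\{i\})^2$. For each fixed $f$,
\[
\Pr(f(w)\neq f(w'))=\frac12-\frac12\sum_{I\subseteq\{1,\ldots,s\}}\Big(-\frac12\Big)^{|I|}\hat f(I)^2\leq\frac34-\frac3{16}(1-\Phi(f))\,.
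\]
So the upper bound of every $q_v$ is $3/4$.

\emph{Nearly optimal models.} Let a compatible $\theta$ have $q_v\geq3/4-\varepsilon$. Then $\E_\theta(1-\Phi)\leq16\varepsilon/3$. Measure the distance between functions by the fraction of strata on which they differ, and let $f^\circ$ be an element of $\{\pm v_1,\ldots,\pm v_s\}$ nearest to $f$. The cited theorem gives $\mathrm{dist}(f,f^\circ)=O(1-\Phi(f))$. Indeed, if it returns a coordinate beyond the first $s$, then $\Phi=O(1-\Phi)$ and the estimate is trivial. Hence $\E_\theta\,\mathrm{dist}(f,f^\circ)\leq C_1\varepsilon$ for an absolute constant $C_1$.

Put $\alpha_i:=\theta(f^\circ=v_i)-\theta(f^\circ=-v_i)$. By compatibility, $\E_w|\sum_i(\alpha_i-\frac1s)v_i(w)|\leq2C_1\varepsilon$. Khintchine's inequality gives $\sum_i(\alpha_i-\frac1s)^2\leq8C_1^2\varepsilon^2$. Choose $s:=\lfloor1/(128C_1^2\varepsilon^2)\rfloor$. Then at most $s/4$ indices have $\alpha_i<1/(2s)$.

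For small $\varepsilon$, Markov's inequality gives mass at most $1/16$ to the functions with $\mathrm{dist}(f,f^\circ)>0.01$. At most $s/4$ indices can each account for more than $1/(4s)$ of this mass. Hence, for at least $s/2$ indices, the ball of radius $0.01$ around $v_i$ has $\theta$-mass at least $1/(4s)$.

\emph{Counting.} Choose a maximal disjoint family of balls of radius $0.01$ and mass at least $1/(4s)$. It depends only on $\theta$ and has at most $4s$ members. At least $s/2$ of the $v_i$ are within $0.02$ of one of its centres. By the entropy bound for Hamming balls, at most $4s\,2^{0.15m}$ functions are that close. For large $m$, the number of labellings for which $\theta$ is nearly optimal is therefore at most
\[
2^s\,2^{sm}\,(4s\,2^{-0.85m})^{s/2}\,.
\]
At least $2^{sm}(m+1)^{-2^s}$ maps to $\{-1,1\}^s$ take each value equally often. The function $\sum_iv_i$ splits them into at most $(s+1)^m$ classes, of equal size by symmetry, and the labellings form one class. For small $\varepsilon$ we have $\log_2(s+1)\leq0.1s$. The fraction of labellings served by $\theta$ is then at most $2^{-sm/4}$ for large $m$. Since $N=m2^m\leq4^m$, this is at most $N^{-s/8}$. \qed

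\section{Questions and Answers}\label{app:faq}
\begin{quote}{\bf Q1}. Is the collapse caused by local maxima or by a small dataset?\end{quote}
No. Every run in Theorem~\ref{th:em} converges to a global maximum and reproduces the frequencies exactly. The update depends only on relative frequencies, so more data with the same frequencies change nothing.

\begin{quote}{\bf Q2}. Why did the experiments of \citet{zaffalon} not reveal it?\end{quote}
Their synthetic models have at most $256$ states per exogenous variable. Moreover, where exact inference was not feasible, the reference bounds came from longer EMCC runs, and such a comparison cannot detect a collapse that persists as runs are added. We make no claim about the exact bounds in their case study. Example~\ref{ex:finite} only shows that a narrow range from $160$ flat runs at that size does not certify narrow bounds.

\end{document}
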